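# Learning Nested and Correlated Reward Models from Three-way Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models of human feedback cannot express that some alternatives are close substitutes. The two classical remedies are the nested softmax (tree logit) model and the correlated probit model. Existing guarantees for learning them need an exact oracle, well-separated nests, or a lower bound on the probability of every response. We remove these requirements. From the favorites that raters pick among two or three of $n$ alternatives, we predict the response distribution on every set of at most $K$ alternatives, including $K=n$, within total variation $\varepsilon$. This takes $\widetilde O(n^3K^5/\varepsilon^2)$ responses for nested softmax models with an unknown tree of any depth, and $\widetilde O(n^3K^6/\varepsilon^2)$ responses for probit models with any mean and covariance. Both algorithms are non-adaptive and run in polynomial time. For fixed $K$, both bounds are optimal among non-adaptive methods up to logarithmic factors. Binary comparisons alone cannot solve either problem.

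## 1 INTRODUCTION

Reward models are commonly trained by showing a rater a few alternatives, such as trajectories or answers, and recording the preferred one. They are then used to predict behavior on sets of alternatives, called *slates*, that were never shown. For the softmax model this extrapolation is well understood. Chierichetti et al. (2026) learn the response distribution on every slate from binary comparisons, with no assumption on the weights.

Under a softmax, however, the odds between two alternatives never depend on a third. A near-duplicate of one answer takes probability from all answers in equal proportion, instead of mostly from its twin. The nested softmax model (McFadden, 1978) and the correlated probit model (Thurstone, 1927) are the standard ways to capture such effects. Work on learning them aims to recover the tree or the covariance matrix. That goal requires assumptions, since a nest can be arbitrarily faint and a correlation can affect only arbitrarily rare responses. This leaves the following question open.

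> Can every nested softmax model, and every probit model, be learned on all slates from a number of responses polynomial in $n$ and $1/\varepsilon$ alone?

We answer it affirmatively. Part of our analysis parallels the work of Elahi et al. (2025) on reinforcement learning. They replace a binary label by a categorical one. Their analysis writes the curvature of the softmax as a sum over *pairs* of outcomes, and it bounds prediction error by integrating along a segment of parameters. They replace each pair's weight by its worst case, at a cost exponential in the size of the parameters. We keep the weights. A quantity that the feedback barely reveals then enters the prediction with a correspondingly small weight. Our contributions are the following.

- We learn nested softmax models with an unknown tree on all slates, in polynomial time and at the rate $\widetilde O(1/\varepsilon^2)$. The depth, the utilities and the gaps between temperatures are unrestricted. The main step is a stability bound between models on *different* trees.
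- We prove the same for probit models, with no lower bound on response probabilities and no condition number.
- We show that a non-adaptive learner needs $\Omega(n^3/\varepsilon^2)$ responses for either model, even if it may show slates of any size.

## 2 RELATED WORK

Chatterji et al. (2021) study reinforcement learning from one binary label per episode. Elahi et al. (2025) extend the label to several levels through a softmax with bounded weights. Neither considers correlated alternatives or prediction on unseen slates.

For learning on all slates, Chierichetti et al. (2026) show that the softmax model takes $\Theta(n\log n/\varepsilon^2)$ adaptive queries. The known algorithms for general random utility models use exponentially many queries to slates of size about $\sqrt n$ (Chierichetti et al., 2024). Gupta and Hsu (2017) identify a different model, the Markov chain choice model, from exact probabilities on slates of sizes two and three.

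For nested models, Benson et al. (2016) recover the tree from quadratically many calls to an oracle that detects whether a third alternative changes the odds of a pair. Yu et al. (2026) identify nests from $O(\log n)$ distinct slates. The sample size needed for exact recovery necessarily grows as a nest becomes faint. For probit models, Cherapanamjeri et al. (2025) show that pairs do not identify the parameters and that three-way data do. Their finite-sample result assumes that every ordering of every triple has probability at least $\gamma$. It recovers the parameters from $\widetilde O(n^2\varepsilon^{-2})\cdot\mathrm{poly}(1/\gamma)$ responses. To our knowledge, no polynomial bound free of such quantities was known for predicting all slates in either class.

We use several classical tools. Lemma 2 is a form of the inversion of nested logit shares (Berry, 1994). Our tree is built with the procedure of Aho et al. (1981). Lemma 6 follows from the identity of Plackett (1954) by the interpolation behind the normal comparison inequalities (Slepian, 1962; Li and Shao, 2002).

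## 3 PRELIMINARIES

There are $n\ge3$ alternatives. When shown a slate $S\subseteq[n]$, a fresh rater returns an element of $S$ with distribution $p_S$. We write $p_{ij}$ for $p_{\{i,j\}}$ and call slates of size two or three *small*. The learner knows which of the following two assumptions holds, and nothing else.

**Assumption 1 (Nested Softmax Feedback).** The alternatives are the leaves of a rooted tree in which every internal node has at least two children. Leaf $i$ has a utility $u_i\in\mathbb R$. Internal node $v$ has a temperature $\theta_v>0$, no larger than that of its parent. Given $S$, delete all subtrees that contain no element of $S$, and set
$$
I_i=u_i,\qquad I_v=\theta_v\log\sum_{c\text{ child of }v}e^{I_c/\theta_v}.
$$
The rater starts at the root, moves from $v$ to its child $c$ with probability $e^{(I_c-I_v)/\theta_v}$, and returns the leaf reached.

**Assumption 2 (Probit Feedback).** The rater draws $X\sim\mathcal N(\mu,\Sigma)$ and returns $\arg\max_{i\in S}X_i$. Here $\mu$ and $\Sigma\succeq0$ are arbitrary, provided ties have probability zero.

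Under Assumption 1 we identify a node with its set of leaves. We write $i\wedge j$ for the lowest common ancestor, and put $d_{ij}=\theta_{i\wedge j}$ and $d_{ii}=0$. This is an ultrametric: $d_{ij}\le\max\{d_{ik},d_{kj}\}$. After nodes with one child are contracted, the restriction of the model to a slate is again a nested softmax model with the same $u$ and $d$.

Both models satisfy
$$
p_S(i)\le p_A(i)\qquad\text{for } i\in A\subseteq S. \tag{1}
$$
Nested softmax models also satisfy
$$
p_S(i)\ge\prod_{j\in S\setminus\{i\}}p_{ij}(i). \tag{2}
$$

Fix $3\le K\le n$ and $\varepsilon,\delta\in(0,1)$. Our goal is a predictor that, with probability at least $1-\delta$, is within total variation distance $\varepsilon$ of $p_S$ for all slates with $|S|\le K$ simultaneously. Such a predictor also gives the expected score $\sum_i r_ip_S(i)$ within $\varepsilon$ for all scores $r\in[0,1]^n$.

## 4 LEARNING FROM THREE-WAY FEEDBACK

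Both algorithms collect the same kind of data. For an accuracy parameter $h$, they show every small slate $\lceil h^{-2}\log(n^3/\delta)\rceil$ times and record the empirical distributions $\widehat p_A$. With probability at least $1-\delta$,
$$
\Big|\sqrt{\widehat p_A(i)}-\sqrt{p_A(i)}\Big|\le h\qquad\text{for all small }A\text{ and all }i\in A. \tag{3}
$$
All proofs, including those of (1)–(3), are in the supplementary material.

### 4.1 Algorithm Design and Analysis for Nested Softmax Feedback

Utilities and temperatures cannot be estimated on a common scale, since their ratios may be arbitrarily large. We therefore use the scale-free *local coordinates*
$$
\ell_{ij}=\frac{u_i-u_j}{d_{ij}},\qquad t_{ij}(k)=\min\Big\{1,\frac{d_{ik}}{d_{ij}}\Big\}\qquad(i\ne j).
$$
Note that $t_{ij}(i)=0$ and $t_{ij}(j)=1$. Small slates reveal these coordinates through a formula that does not involve the tree. Let $\operatorname{clip}$ denote projection onto $[0,1]$.

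**Lemma 1.** *Let $A=\{i,j,k\}$ be a triple. Then*
$$
\ell_{ij}=\log\frac{p_{ij}(i)}{p_{ij}(j)},\qquad
t_{ij}(k)=1-\operatorname{clip}\left(\frac{\log\frac{p_A(j)^2}{p_A(i)\,p_A(k)}-\ell_{ji}-\ell_{jk}}{-\log\big(p_{ik}(i)\,p_{ik}(k)\big)}\right). \tag{4}
$$

In turn, the local coordinates give one equation per pair for the distribution on a large slate. For a positive distribution $p$ on a set $B$, and a vector $t\in[0,1]^B$ with some coordinate equal to zero, define
$$
\Psi_p(t)=\int_0^1\log p\big(\{k:t(k)\le s\}\big)\,ds .
$$

**Lemma 2.** *If a nested softmax model on $B$ has distribution $p$ on the slate $B$, then*
$$
\ell_{ij}=\Psi_p(t_{ij})-\Psi_p(t_{ji})\qquad\text{for all }i\neq j.
$$
*Moreover, for any tree on $B$ and any temperatures, every positive distribution on $B$ arises from some utilities.*

The next lemma is the nested counterpart of the pairwise softmax formula used by Elahi et al. (2025).

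**Lemma 3.** *Fix a tree and temperatures on $B$, where $|B|\le K$. Let $p^s$ be the distribution on $B$ under the utilities $u+sg$, and let $\Delta_{ij}=|g_i-g_j|/d_{ij}$. Then*
$$
\Big|\frac{d}{ds}\log p^s(i)\Big|\le K\max_{a\ne b}\Delta_{ab},
\qquad
\Big\|\frac{d}{ds}p^s\Big\|_1\le\sum_i\sum_{j\ne i}\frac{p^s(i)\,p^s(j)}{p^s(i\wedge j)}\,\Delta_{ij}.
$$

Together, Lemmas 2 and 3 let us compare models whose trees differ. The coordinates that involve a rare alternative may be much less accurate than the others.

**Lemma 4.** *Consider two nested softmax models on $B$, where $2\le|B|\le K$. Let their distributions on $B$ be $p,p'$ and their local coordinates be $(\ell,t),(\ell',t')$. Suppose that $\Lambda\ge K$, $\kappa\ge0$ and $\xi_i\ge0$ satisfy, for all distinct indices,*
$$
p(i)\ge e^{-\Lambda},\qquad \xi_i\sqrt{p(i)}\le\kappa,\qquad 8K\Lambda\,\xi_i\le1,
$$
$$
|\ell_{ij}-\ell'_{ij}|\le\Lambda(\xi_i+\xi_j),\qquad |t_{ij}(k)-t'_{ij}(k)|\le\xi_i+\xi_j+\xi_k .
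$$
*Then $\mathrm{TV}(p,p')\le11K^{3/2}\Lambda\kappa$.*

Algorithm 1 uses the parameters
$$
\eta=\frac{\varepsilon}{8K},\qquad \lambda=\log\frac4\eta,\qquad h=\frac{\varepsilon}{7000\,K^{5/2}\lambda}.
$$

---

**Algorithm 1: Prediction on a slate $S$, with $2\le|S|\le K$, under nested softmax feedback**

1. **Prune.** Let $B$ contain those $i\in S$ for which $\widehat p_A(i)\ge\eta$ for every small $A$ with $i\in A\subseteq S$. If $|B|\le 1$, return the point mass on its element, or any distribution if $B$ is empty.
2. **Estimate.** Compute $\widehat\ell$ and $\widehat t$ on $B$ by substituting $\widehat p$ in (4). Set
$$
w_i=\min\{\widehat p_A(i): A\text{ small},\ i\in A\subseteq B\},\qquad x_i=\frac{3h}{\sqrt{w_i}},\qquad \sigma_{ijk}=x_i+x_j+x_k .
$$
3. **Build a tree.** Start with the root $C=B$. Join $i,k\in C$ by an edge if $\widehat t_{ij}(k)<1-4\sigma_{ijk}$ for some $j\in C\setminus\{i,k\}$. The connected components are the children of $C$. Recurse on each child that is not a singleton.
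4. **Fit.** On this tree, find utilities $u'$ and temperatures $\theta'_v\ge1$, each temperature at most that of its parent, such that
$$
|\ell'_{ij}-\widehat\ell_{ij}|\le40\lambda(x_i+x_j),\qquad |t'_{ij}(k)-\widehat t_{ij}(k)|\le40\,\sigma_{ijk}.
$$
5. **Predict.** Return the fitted model's distribution on $B$. If a set in Step 3 does not split, or Step 4 is infeasible, return any distribution.

---

Step 4 is a linear program. On a fixed tree, $\min\{d'_{ij},d'_{ik}\}$ is the temperature of a known node. Each constraint is therefore linear in $(u',\theta')$ after multiplication by $d'_{ij}$.

**Theorem 5.** *Under Assumption 1, Algorithm 1 uses*
$$
O\!\left(\frac{n^3K^5}{\varepsilon^2}\,\log^2\frac K\varepsilon\,\log\frac n\delta\right)
$$
*non-adaptive responses on small slates. With probability at least $1-\delta$, its prediction is within total variation $\varepsilon$ of $p_S$ for every slate with $|S|\le K$. Each prediction takes polynomial time.*

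The fitted tree need not be the true one. The algorithm keeps only nests that the data certify, and the theorem shows that the remaining nests have little effect on the prediction.

### 4.2 Algorithm Design and Analysis for Probit Feedback

Fix an alternative $i$ and standardize the differences $X_j-X_i$. This gives a centered Gaussian vector $Z$ with unit variances and correlation matrix $\Gamma$ such that
$$
p_S(i)=\mathbb P_\Gamma\big(Z_j\le a_j\text{ for all }j\in S\setminus\{i\}\big),\qquad a_j=\Phi^{-1}(p_{ij}(i)). \tag{5}
$$
Here $\Phi$ is the standard normal distribution function. If $X_j-X_i$ is constant, we take $a_j=\pm\infty$ and let $Z_j$ be independent of the other coordinates.

Let $F(a,b,\rho)$ be the bivariate standard normal distribution function with correlation $\rho$. Three-way feedback estimates $p_{\{i,j,k\}}(i)=F(a_j,a_k,\Gamma_{jk})$. The derivative of (5) along a segment of correlation matrices is again a sum over pairs. Each term is dominated by the derivative of one of these observable quantities.

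**Lemma 6.** *For any $a\in\mathbb R^m$ and any correlation matrices $\Gamma,\Gamma'$,*
$$
\big|\mathbb P_\Gamma(Z\le a)-\mathbb P_{\Gamma'}(Z\le a)\big|\le\sum_{j<k}\big|F(a_j,a_k,\Gamma_{jk})-F(a_j,a_k,\Gamma'_{jk})\big|.
$$

Algorithm 2 uses $h=\varepsilon/(20K^3)$.

---

**Algorithm 2: Prediction under probit feedback**

1. For each $i$, do the following.
   - For $j\neq i$, project $\widehat p_{ij}(i)$ onto $[h,1-h]$ and apply $\Phi^{-1}$ to obtain $\widehat a_j$.
   - Find a correlation matrix $\widehat\Gamma$ with $|F(\widehat a_j,\widehat a_k,\widehat\Gamma_{jk})-\widehat p_{\{i,j,k\}}(i)|\le9h$ for all distinct $j,k\neq i$.
2. Given $S$, evaluate (5) for each $i\in S$ using the pair $(\widehat a,\widehat\Gamma)$ fitted for $i$. Normalize the results to sum to one.

---

Since $F$ is increasing in $\rho$, each constraint confines one entry of $\widehat\Gamma$ to an interval. Step 1 is thus a semidefinite feasibility problem.

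**Theorem 7.** *Under Assumption 2, Algorithm 2 uses $O(n^3K^6\varepsilon^{-2}\log(n/\delta))$ non-adaptive responses on small slates. With probability at least $1-\delta$, its prediction is within total variation $\varepsilon$ of $p_S$ for every slate with $|S|\le K$. Fitting takes polynomial time, and each prediction can be evaluated to this accuracy in randomized polynomial time.*

The proofs of Theorems 5 and 7 use nothing about the data beyond (3). Hence *any* model of the right class that satisfies (3) is within $2\varepsilon$ of the truth on every slate of size at most $K$.

### 4.3 Necessity of Three-way Feedback

**Theorem 8.** *Let $\varepsilon\le1/20$ and $\delta\le1/8$, and consider either model class. Suppose a learner uses $N$ responses and, for every model in the class, predicts all triples within total variation $\varepsilon$ with probability at least $1-\delta$.*

1. *The learner cannot use pairs only, even adaptively.*
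2. *If the learner is non-adaptive, then, whatever slates it uses,*
$$
N\ge\binom n3\frac{\log(1/(4\delta))}{41\,\varepsilon^2}.
$$

The first part is in line with the non-identifiability result of Cherapanamjeri et al. (2025). The second shows that, for fixed $K$, Theorems 5 and 7 are optimal among non-adaptive methods up to logarithmic factors.

## 5 CONCLUSION AND FUTURE WORK

Feedback with three outcomes suffices to learn every nested softmax model and every probit model on all slates, in polynomial time and without regularity assumptions. Feedback with two outcomes does not.

Three questions remain. First, we do not claim that the exponents of $K$ are optimal. Second, our lower bound concerns non-adaptive designs, and adaptivity may reduce the factor $n^3$. Third, our efficient predictors fit one model per slate or per alternative. A single accurate model can be found by exhaustive search, but we do not know how to find one in polynomial time.

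## Appendix A. Supplementary Material

### A.1 Proof of (1), (2) and (3)

For probit models, (1) is immediate. For nested models, let $i=v_0,v_1,\dots,v_L$ be the path from $i$ to the root. Write $\theta_l=\theta_{v_l}$ and set $1/\theta_{L+1}=0$. Then
$$
\log p_S(i)=\sum_{l=1}^L\frac{I_{v_{l-1}}-I_{v_l}}{\theta_l}
=\frac{u_i}{\theta_1}-\sum_{l=1}^L\Big(\frac1{\theta_l}-\frac1{\theta_{l+1}}\Big)I_{v_l}.
$$
The coefficients in parentheses are nonnegative, and each $I_v$ increases with $S$. This proves (1).

For (2), work in the tree restricted to $S$. Let $c$ be the child of $v$ that contains $i$. We have $I_c\ge u_i$. Induction on the subtree, using $\|\cdot\|_r\le\|\cdot\|_1$ for $r\ge1$, shows that $e^{I_{c'}/\theta_v}\le\sum_{j\in c'}e^{u_j/\theta_v}$ for every other child $c'$. Hence the move from $v$ to $c$ has probability at least
$$
\frac1{1+\sum_{j\in v\setminus c}e^{(u_j-u_i)/\theta_v}}
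\ \ge\ \prod_{j\in v\setminus c}\frac1{1+e^{(u_j-u_i)/\theta_v}}
=\prod_{j\in v\setminus c}p_{ij}(i).
$$
Multiplying over the ancestors $v$ of $i$ gives (2).

For (3), the binary relative entropy satisfies $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$. By the Chernoff bound, each inequality in (3) fails with probability at most $2e^{-mh^2}$ when its slate is shown $m$ times. There are at most $n^3/2$ inequalities, so a union bound finishes the proof. ∎

### A.2 Proof of Lemma 1

On the slate $\{i,j\}$ the model is a softmax with temperature $d_{ij}$. This gives the formula for $\ell_{ij}$.

Write $A=\{a,b,c\}$, where $\{a,b\}$ is a closest pair. Then $d_{ac}=d_{bc}$ and $\rho:=d_{ab}/d_{ac}\le1$. On $A$, the rater chooses between $c$ and the nest $\{a,b\}$ at temperature $d_{ac}$, and inside the nest at temperature $d_{ab}$. This description is also correct when the three leaves are siblings, in which case $\rho=1$.

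The nest has value $I=u_a-d_{ab}\log p_{ab}(a)$, and
$$
\frac{p_A(a)}{p_A(c)}=p_{ab}(a)\,e^{(I-u_c)/d_{ac}}.
$$
Define $e_{xy}=\log(p_A(x)/p_A(y))-\ell_{xy}$, which is antisymmetric in $x,y$. The last display and its counterpart for $b$ give
$$
e_{ab}=0,\qquad e_{ac}=(1-\rho)\log p_{ab}(a)\le0,\qquad e_{bc}=(1-\rho)\log p_{ab}(b)\le0.
$$

The numerator in (4) equals $e_{ji}+e_{jk}$. There are two cases.

- If $j=c$, the fraction equals $1-\rho$, and $t_{ij}(k)=\rho$.
- If $j\ne c$, the numerator is nonpositive. The pair $\{i,k\}$ then contains $c$, so $d_{ik}\ge d_{ij}$ and $t_{ij}(k)=1$.

In both cases (4) holds. ∎

### A.3 Proof of Lemma 2

For every child $c$ of a node $v$,
$$
I_c-I_v=\theta_v\log\frac{p(c)}{p(v)}. \tag{6}
$$
Let $i=v_0,\dots,v_L=v$ be the path from $i$ to $v=i\wedge j$. Put $\theta_0=0$ and $\theta_l=\theta_{v_l}$ for $l\geq1$. Summing (6) along the path gives
$$
u_i-I_v=\sum_{l=0}^{L-1}(\theta_{l+1}-\theta_l)\log p(v_l)-\theta_L\log p(v).
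$$
If $\theta_l/\theta_L\le s<\theta_{l+1}/\theta_L$, then $\{k:t_{ij}(k)\le s\}=v_l$. Dividing by $\theta_L=d_{ij}$ therefore yields
$$
\frac{u_i-I_v}{d_{ij}}=\Psi_p(t_{ij})-\log p(v).
$$
Subtracting the same identity for $j$ proves the first claim.

For the second claim, set $I=0$ at the root and define $I$ downward by (6). Then $\sum_ce^{(I_c-I_v)/\theta_v}=1$ at every internal node $v$. So the utilities $u_i=I_i$ generate these values of $I$, and they generate the distribution $p$. ∎

### A.4 Proof of Lemma 3

We drop the superscript $s$. Induction from the leaves shows that
$$
\frac{dI_v}{ds}=\bar g_v:=\frac1{p(v)}\sum_{i\in v}p(i)g_i .
$$
For a child $c$ of $v$, let $G_c$ be the derivative of $\log(p(c)/p(v))$. By (6),
$$
G_c=\frac{\bar g_c-\bar g_v}{\theta_v}
=\sum_{i\in c}\ \sum_{j\in v\setminus c}\frac{p(i)\,p(j)}{p(c)\,p(v)}\cdot\frac{g_i-g_j}{d_{ij}} .
$$
Here the terms with $j\in c$ cancel by antisymmetry, and $d_{ij}=\theta_v$ in the remaining terms. In particular, $|G_c|\le\max_{a\neq b}\Delta_{ab}$.

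The derivative of $\log p(i)$ is the sum of $G_c$ over the non-root nodes $c$ that contain $i$. There are fewer than $K$ such nodes, which proves the first bound. It also follows that $\|dp/ds\|_1\le\sum_cp(c)|G_c|$. Each ordered pair $(i,j)$ appears in exactly one $G_c$, namely for the child of $i\wedge j$ that contains $i$. This proves the second bound. ∎

### A.5 Proof of Lemma 4

**Two bounds on $\Psi_p$.** Let $\tau,\tau'\in[0,1]^B$ satisfy $\tau(i)=\tau'(i)=0$. The function $f_\tau(s)=\log p(\{k:\tau(k)\le s\})$ takes values in $[-\Lambda,0]$ for $s\ge0$. If $a=\|\tau-\tau'\|_\infty$, then $f_{\tau'}(s)\le f_\tau(s+a)$. Therefore
$$
\Psi_p(\tau')-\Psi_p(\tau)\le\int_1^{1+a}f_\tau-\int_0^af_\tau\le\Lambda a .
$$
By symmetry,
$$
|\Psi_p(\tau)-\Psi_p(\tau')|\le\Lambda\|\tau-\tau'\|_\infty. \tag{7}
$$

Next suppose that $\tau$ and $\tau'$ differ only in one coordinate $k\neq i$, by an amount $b$. The sets in the two integrands then differ only on an interval of length $b$. There they differ only by $k$, and both contain $i$. Hence
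$$
|\Psi_p(\tau)-\Psi_p(\tau')|\le b\log\Big(1+\frac{p(k)}{p(i)}\Big)\le b\sqrt{\frac{p(k)}{p(i)}} . \tag{8}
$$

Let $\xi=\max_i\xi_i$. By (7),
$$
|\Psi_p(t_{ij})-\Psi_p(t'_{ij})|\le3\Lambda\xi. \tag{9}
$$
We can also pass from $t_{ij}$ to $t'_{ij}$ in two stages. First move every coordinate toward its target by at most $\xi_i+\xi_j$. Then move each coordinate $k$ in turn by at most $\xi_k$. Applying (7) to the first stage and (8) to the second gives
$$
|\Psi_p(t_{ij})-\Psi_p(t'_{ij})|\le\Lambda(\xi_i+\xi_j)+\frac{K\kappa}{\sqrt{p(i)}} . \tag{10}
$$

**Moving to a common tree.** By Lemma 2, some utilities $u''$ generate $p$ on the tree and temperatures of the *second* model. Applying Lemma 2 to this model and to the first model gives
$$
\frac{u''_i-u''_j}{d'_{ij}}=\Psi_p(t'_{ij})-\Psi_p(t'_{ji}),
\qquad
\ell_{ij}=\Psi_p(t_{ij})-\Psi_p(t_{ji}).
$$
Let $g=u'-u''$ and $\Delta_{ij}=|g_i-g_j|/d'_{ij}$. Then
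$$
\Delta_{ij}\le|\ell'_{ij}-\ell_{ij}|+|\Psi_p(t_{ij})-\Psi_p(t'_{ij})|+|\Psi_p(t_{ji})-\Psi_p(t'_{ji})|.
$$
By (9), $\Delta_{ij}\le8\Lambda\xi\le1/K$. By (10), together with $K\le\Lambda$ and $\xi_i\le\kappa/\sqrt{p(i)}$,
$$
\Delta_{ij}\le z_i+z_j,\qquad\text{where } z_i=\frac{4\Lambda\kappa}{\sqrt{p(i)}} .
$$

**Integrating along the segment.** Let $p^s$ be generated by $u''+sg$ on the second tree, so that $p^0=p$ and $p^1=p'$. The first bound of Lemma 3 gives $p^s(i)\le e\,p(i)$ for $s\in[0,1]$. Also, $\sum_{j\ne i}p^s(j)/p^s(i\wedge j)\le K$, because each ancestor of $i$ contributes at most one. The second bound of Lemma 3 now gives
$$
\Big\|\frac{d}{ds}p^s\Big\|_1\le2K\sum_ip^s(i)z_i\le8eK\Lambda\kappa\sum_i\sqrt{p(i)}\le8eK^{3/2}\Lambda\kappa .
$$
Integrate over $s\in[0,1]$, divide by two, and use $4e<11$. ∎

### A.6 Proof of Theorem 5

There are at most $n^3$ small slates, so the sample size follows from the value of $h$. Assume (3) and fix $S$. The parameters satisfy $3h/\sqrt\eta\le1/100$.

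**Pruning.** If $i\in S\setminus B$, then (1) and (3) give $p_S(i)\le(\sqrt\eta+h)^2\le4\eta$. Hence $p_S(S\setminus B)\le\varepsilon/2$, and $B$ is nonempty. Since $p_B\ge p_S$ on $B$,
$$
\mathrm{TV}(p_S,p_B)=p_S(S\setminus B)\le\varepsilon/2. \tag{11}
$$
This settles the case $|B|=1$, so assume $|B|\ge2$.

For $i\in B$ we have $w_i\ge\eta$, and so $x_i\le1/100$. Every small $A\subseteq B$ containing $i$ has $p_A(i)\ge(\sqrt\eta-h)^2\ge\eta/4$. Consequently, by (4), (2) and (1) respectively,
$$
|\ell_{ij}|\le\lambda,\qquad p_B(i)\ge e^{-K\lambda},\qquad p_B(i)\le(\sqrt{w_i}+h)^2\le4w_i. \tag{12}
$$

**Accuracy of the local coordinates.** For small $A\subseteq B$, (3) gives $\big|\sqrt{p_A(i)/\widehat p_A(i)}-1\big|\le x_i/3$. Hence $|\log\widehat p_A(i)-\log p_A(i)|\le x_i$.

In (4), the numerator is therefore estimated within $4x_j+2x_i+2x_k$, and the denominator within $x_i+x_k$. The true and estimated denominators are both at least $\log4>1$. On the region $b\ge1$, the map $(a,b)\mapsto\operatorname{clip}(a/b)$ is 1-Lipschitz in each argument. Thus
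$$
|\widehat\ell_{ij}-\ell_{ij}|\le x_i+x_j,\qquad|\widehat t_{ij}(k)-t_{ij}(k)|\le4\sigma_{ijk}. \tag{13}
$$

**Step 3 produces a tree.** Let $C$ be a set considered in Step 3, and let $D$ be its diameter under $d$. If $i$ and $k$ are joined, then (13) gives $t_{ij}(k)<1$ for some $j\in C$, so $d_{ik}<D$. By the ultrametric inequality, every component has diameter less than $D$. Hence $C$ has at least two children.

Now suppose $i$ and $k$ lie in different children of $C$. They are not joined, so (13) gives $t_{ij}(k)\ge1-8\sigma_{ijk}\ge e^{-16\sigma_{ijk}}$ for all $j\in C\setminus\{i,k\}$. It follows that
$$
d_{ij}\le d_{ik}\,e^{16(x_i+x_j+x_k)}\qquad\text{for all }j\in C, \tag{14}
$$
the cases $j\in\{i,k\}$ being trivial.

**Step 4 is feasible.** Give each internal node $C$ of the constructed tree the temperature
$$
\theta^\circ_C=\max_{a,b\in C,\ a\ne b}\ d_{ab}\,e^{-16(x_a+x_b)} .
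$$
These temperatures are positive, and each is at most that of its parent. Let $d^\circ$ be the resulting ultrametric.

Let $i$ and $k$ lie in different children of $C$, so that $d^\circ_{ik}=\theta^\circ_C$. Taking $(a,b)=(i,k)$ gives $d^\circ_{ik}\ge d_{ik}e^{-16(x_i+x_k)}$. On the other hand, (14) shows that for all $a,b\in C$,
$$
d_{ab}\le\max\{d_{ia},d_{ib}\}\le d_{ik}\,e^{16(x_i+x_k+x_a+x_b)} .
$$
Every pair in $B$ is separated at some node, so
$$
\big|\log(d^\circ_{ik}/d_{ik})\big|\le16(x_i+x_k)\qquad\text{for all distinct }i,k\in B.
$$

Consider the model with the true utilities $u$ and the temperatures $\theta^\circ$. The map $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz, and $|e^z-1|\le2|z|$ for $|z|\le1$. Using (12), the local coordinates of this model satisfy
$$
|t^\circ_{ij}(k)-t_{ij}(k)|\le32\,\sigma_{ijk},\qquad|\ell^\circ_{ij}-\ell_{ij}|\le32\lambda(x_i+x_j).
$$
By (13), it meets the constraints of Step 4 even with $36$ in place of $40$. Multiplying $u$ and $\theta^\circ$ by a common factor makes all temperatures at least one and leaves the local coordinates unchanged.

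**Every feasible solution is accurate.** By (13), any solution of Step 4 satisfies
$$
|\ell'_{ij}-\ell_{ij}|\le41\lambda(x_i+x_j),\qquad|t'_{ij}(k)-t_{ij}(k)|\le44\,\sigma_{ijk}.
$$
We apply Lemma 4 with $p=p_B$, $\Lambda=K\lambda$, $\xi_i=50x_i$ and $\kappa=300h$. The first two hypotheses follow from (12). The third holds because
$$
8K\Lambda\xi_i\le\frac{1200K^2\lambda h}{\sqrt\eta}=\frac{1200\sqrt{8\varepsilon}}{7000}<1 .
$$
The last two follow from the preceding bounds on $\ell'$ and $t'$. Therefore the returned distribution $p'$ satisfies
$$
\mathrm{TV}(p_B,p')\le3300K^{5/2}\lambda h<\varepsilon/2 .
$$
Together with (11), this proves the accuracy claim.

Steps 1–3 take time polynomial in $K$. The linear program has $O(K)$ variables and $O(K^3)$ constraints. The gaps between the constants $36$ and $40$, and between $44$ and $50$, allow its coefficients to be rounded to inverse-polynomial precision. ∎

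### A.7 Proof of Lemma 6

Let $\varphi(a,b,\rho)$ be the bivariate standard normal density. The identity of Plackett (1954) states that, for positive definite $\Gamma$,
$$
\frac{\partial}{\partial\Gamma_{jk}}\mathbb P_\Gamma(Z\le a)
=\varphi(a_j,a_k,\Gamma_{jk})\ \mathbb P_\Gamma\big(Z_l\le a_l\ \ \forall l\notin\{j,k\}\ \big|\ Z_j=a_j,\ Z_k=a_k\big).
$$
In two dimensions it reads $\partial F/\partial\rho=\varphi$.

Suppose first that $\Gamma$ and $\Gamma'$ are positive definite, and set $\Gamma^s=(1-s)\Gamma+s\Gamma'$. Bounding the conditional probability by one gives
$$
\big|\mathbb P_\Gamma(Z\le a)-\mathbb P_{\Gamma'}(Z\le a)\big|
\le\sum_{j<k}\int_0^1|\Gamma'_{jk}-\Gamma_{jk}|\ \varphi(a_j,a_k,\Gamma^s_{jk})\,ds .
$$
Since $\varphi\ge0$, each integral equals $|F(a_j,a_k,\Gamma'_{jk})-F(a_j,a_k,\Gamma_{jk})|$.

In the singular case, mix each matrix with the identity and let the mixing weight tend to zero. All the probabilities converge, because the boundary of an orthant has probability zero when each marginal is continuous. ∎

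### A.8 Proof of Theorem 7

Assume (3), so that $|\widehat p_A(i)-p_A(i)|\le2h$ for all small $A$. Fix $i$. Then $|\Phi(\widehat a_j)-\Phi(a_j)|\le3h$, so replacing one threshold $a_j$ by $\widehat a_j$ changes any orthant probability by at most $3h$. In particular,
$$
\big|F(\widehat a_j,\widehat a_k,\Gamma_{jk})-\widehat p_{\{i,j,k\}}(i)\big|\le8h .
$$
The true matrix $\Gamma$ is therefore feasible. Any feasible $\widehat\Gamma$ satisfies
$$
\big|F(\widehat a_j,\widehat a_k,\widehat\Gamma_{jk})-F(\widehat a_j,\widehat a_k,\Gamma_{jk})\big|\le17h .
$$

Let $\widetilde p_S(i)$ be the prediction before normalization. In (5), first replace $a$ by $\widehat a$. Then apply Lemma 6 to the submatrices indexed by $S\setminus\{i\}$. This gives
$$
|\widetilde p_S(i)-p_S(i)|\le3(K-1)h+17\binom{K-1}2h\le9K^2h .
$$
Hence $\|\widetilde p_S-p_S\|_1\le9K^3h<\varepsilon/2$.

Each orthant probability can be evaluated within $\varepsilon/(2K)$ by Monte Carlo. For failure probability $\delta'$ on a given slate, $O(K^2\varepsilon^{-2}\log(K/\delta'))$ simulated draws per alternative suffice. The total $\ell_1$ error then remains below $\varepsilon$. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to a distribution, so the total variation error is at most $\varepsilon$.

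It remains to bound the fitting time. Since $\varphi(a,b,\rho)\le1/(2\pi\sqrt{1-\rho^2})$, we have
$$
|F(a,b,\rho)-F(a,b,\rho')|\le\tfrac12\sqrt{|\rho-\rho'|}.
$$
Consider any symmetric matrix with unit diagonal that is entrywise within $h^2/(2n)$ of $(1-h^2/2)\Gamma+(h^2/2)\mathrm{Id}$. It is positive semidefinite and entrywise within $h^2$ of $\Gamma$, so it satisfies every constraint with slack $h/2$. The feasible set is thus bounded and contains a ball of inverse-polynomial radius, even when the interval endpoints are computed only to inverse-polynomial precision. The ellipsoid method finds a feasible point in polynomial time. ∎

### A.9 Proof of Theorem 8

Fix a triple $A=\{i,j,k\}$. We first define a one-parameter family of models on $A$ in each class.

- **Nested softmax.** Give all three alternatives utility zero and the root temperature one. Place $i$ and $j$ in a nest of temperature $\rho\in(0,1]$. Then $p_A(k)=1/(1+2^\rho)$.
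- **Probit.** Let $X_i,X_j,X_k$ be standard normal, with $X_k$ independent of the others and $\mathrm{Corr}(X_i,X_j)=\rho\in[0,1)$. Then $p_A(k)=\frac14+\frac1{2\pi}\arcsin\frac{1+\rho}2$.

In both families every pair is a fair coin, $p_A(i)=p_A(j)$, and $p_A(k)$ ranges over $[1/3,1/2)$. Choose two members with distributions
$$
p^{(0)}_A=\Big(\frac13,\frac13,\frac13\Big),\qquad
p^{(1)}_A=\Big(\frac13-\frac{3\varepsilon}2,\ \frac13-\frac{3\varepsilon}2,\ \frac13+3\varepsilon\Big).
$$
Their total variation distance is $3\varepsilon$, and
$$
\mathrm{KL}\big(p_A^{(1)}\,\|\,p_A^{(0)}\big)\le\chi^2\big(p_A^{(1)}\,\|\,p_A^{(0)}\big)\le41\varepsilon^2.
$$

Extend both models to $[n]$. In the nested case, attach every other alternative to the root with utility $M$. In the probit case, give every other alternative an independent $\mathcal N(M,1)$ utility. As $M\to\infty$, the response on any slate $S\not\subseteq A$ converges under both models to the uniform distribution on $S\setminus A$. The two limiting feedback laws therefore differ only on the slate $A$ itself.

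Let $E$ be the event that the learner's prediction for $A$ is within $\varepsilon$ of $p^{(0)}_A$. For every $M$, this event has probability at least $1-\delta$ under model $0$ and at most $\delta$ under model $1$. Since $N$ is finite, the same holds in the limit.

A learner that shows only pairs has the same output distribution under both limits. This is a contradiction, which proves the first part.

For a non-adaptive learner, let $N_A$ be the number of times $A$ is shown. Its distribution does not depend on the model. The relative entropy between the two limiting transcript laws is at most $41\varepsilon^2\,\mathbb E[N_A]$. The Bretagnolle–Huber inequality states that $\mathbb P_0(E^c)+\mathbb P_1(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}$. It gives
$$
\mathbb E[N_A]\ge\frac{\log(1/(4\delta))}{41\,\varepsilon^2}.
$$
Summing over all triples $A$ proves the second part. ∎
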